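# On the limits of parameter tuning for the non-ergodic convergence rate of the alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that the squared step of the proximal alternating direction method of multipliers is $O(1/t)$ for every penalty $\beta$ and proximal matrix $G$. We determine how much a change of these constant parameters can raise the exponent on a fixed convex problem. We assume that a saddle point exists and that both subproblems have positive definite quadratic parts, and we take rates uniformly over starting points at bounded distance from the solution set. Multiplying $(\beta,G)$ by a common factor changes the exponent by at most one, and cannot improve it if it equals one. An arbitrary change of $(\beta,G)$ can at most double it. Examples with four linear constraints show that the additive constant one and the factor two are both optimal.

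**Keywords.** Alternating direction method of multipliers, non-ergodic convergence rate, lower bound, penalty parameter, split inexact Uzawa method.

## 1 Introduction

The speed of the alternating direction method of multipliers (ADM) of [5, 8] is sensitive to its parameters. We study this dependence for the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

with real-valued convex functions and closed convex sets in Euclidean spaces, and for the scheme

$$\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\ \theta_1(x)+\tfrac\beta2\|Ax+By^k-b-\lambda^k/\beta\|^2+\tfrac12\|x-x^k\|_G^2,\\
y^{k+1}&=\arg\min_{y\in\mathcal Y}\ \theta_2(y)+\tfrac\beta2\|Ax^{k+1}+By-b-\lambda^k/\beta\|^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{1.2}$$

The original ADM has $G=0$. The split inexact Uzawa method [14] has $G=rI-\beta A^TA$ with $r>\beta\|A^TA\|$.

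He and Yuan [10] showed that the squared step of (1.2) is non-increasing and is $O(1/t)$ after $t$ iterations. For the original ADM, Davis and Yin [4] obtained $o(1/t)$ and showed that the exponent is sharp in infinite dimension. Finite-dimensional examples that vary with $t$ were given in [9] for the proximal point algorithm and in [3] for the ADM. Most individual problems have a larger exponent, and it is natural to try to raise it further by tuning $\beta$ and $G$. Optimal parameters are known for quadratic or smooth strongly convex models [6, 7], where convergence is linear.

For a general problem, the only way we know in the literature to compare two parameter choices passes through error bounds. A rate implies an error bound (see [11] for linear rates), and an error bound implies a rate [1]. This round trip loses half of the exponent. We show that the loss is real for the proximal matrix. On one fixed problem the original ADM has exponent exactly $1$ and the Uzawa method has exponent $2$, whatever their parameters. On another the roles are reversed.

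The penalty behaves differently. We find a quantity that decreases jointly along two runs with different penalties, and it turns a slow run for one penalty into a slow run for any other. For the original ADM it follows that the exponent of the distance to the solution set is independent of $\beta$. The exponent of the squared step can depend on $\beta$, but by at most one, and this constant is optimal. All of these statements concern the worst starting point within a given distance; a particular run may be faster.

## 2 Preliminaries

### 2.1 Notations

Write $u=(x,y)$ and $w=(u,\lambda)$. Let $\Omega^*$ be the set of saddle points of the Lagrangian of (1.1). It is the product of a closed convex set of points $u$ and a closed convex set of multipliers $\lambda$.

Throughout, we assume that $\Omega^*\neq\emptyset$ and $B^TB\succ0$, and we consider only pairs $P=(\beta,G)$ with

$$\beta>0,\qquad G\succeq0,\qquad G+\beta A^TA\succ0.$$

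Both subproblems then have unique solutions. Define the seminorms

$$\|w\|_H^2=\|x\|_G^2+\beta\|By\|^2+\tfrac1\beta\|\lambda\|^2,\qquad \|w\|_S^2=\|x\|_G^2+\tfrac1\beta\|\lambda+\beta By\|^2,$$

and note that $\|w\|_S^2\le2\|w\|_H^2$. A *$P$-run* is a sequence generated by (1.2). For a run we put

$$s_k=\|w^k-w^{k+1}\|_H,\qquad d_k=\min_{w^*\in\Omega^*}\|w^k-w^*\|_H.$$

Primes denote the same objects for a second pair $P'$.

A bound such as $s_k^2=O(k^{-p})$ always means that, for each $D$, one constant serves all runs with $d_0\le D$. For a fixed problem, define

$$p(P)=\sup\{p\mid s_k^2=O(k^{-p})\},\qquad q(P)=\sup\{q\mid d_k^2=O(k^{-q})\}.$$

These exponents may be infinite. The letters $c,C$ denote positive constants that may depend on the problem, the parameters and $D$.

We use the following *counting rule* several times. Suppose a non-increasing sequence $\{a_k\}\subset[0,D]$ has at most $Ch^{-\gamma}$ terms in $(h/2,h]$ for each $0<h\le D$, where $\gamma>0$. Summing over dyadic $h$ then gives $a_k=O(k^{-1/\gamma})$. The hypothesis holds in particular if $a_k-a_{k+1}\ge c\,a_{k+1}^{1+\gamma}$.

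### 2.2 Optimality Conditions of (1.2)

To *center* at $w^*\in\Omega^*$ means to replace $w$ by $w-w^*$ and the objective by

$$\Theta(u)=\theta_1(x^*+x)+\theta_2(y^*+y)-\theta_1(x^*)-\theta_2(y^*)-(\lambda^*)^T(Ax+By),$$

with $\Theta(u)=+\infty$ if $u^*+u\notin\mathcal X\times\mathcal Y$. Then $\Theta\ge0=\Theta(0)$, and (1.2) is equivalent to

$$\lambda^k-\lambda^{k+1}=\beta(Ax^{k+1}+By^{k+1})\tag{2.1}$$

together with $g^{k+1}\in\partial\Theta(u^{k+1})$, where

$$g^{k+1}=\begin{pmatrix}A^T\lambda^{k+1}-\beta A^TB(y^k-y^{k+1})+G(x^k-x^{k+1})\\ B^T\lambda^{k+1}\end{pmatrix}.\tag{2.2}$$

**Proposition 2.1** *Let $\{w^k\}$ be any sequence satisfying (2.1), not necessarily a run, and define $g^{k+1}$ by (2.2). Then*

$$\|w^k\|_H^2-\|w^{k+1}\|_H^2=2\langle g^{k+1},u^{k+1}\rangle+\|w^k-w^{k+1}\|_S^2.\tag{2.3}$$

**Proof.** Eliminating $Ax^{k+1}$ by (2.1) gives

$$\langle g^{k+1},u^{k+1}\rangle=\langle w^{k+1},w^k-w^{k+1}\rangle_H-\langle\lambda^k-\lambda^{k+1},B(y^k-y^{k+1})\rangle.$$

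Insert this into the expansion of $\|w^{k+1}+(w^k-w^{k+1})\|_H^2$. □

### 2.3 Non-ergodic Convergence Rate of (1.2)

**Theorem 2.1** (He and Yuan [10]) *For every run and every $w^*\in\Omega^*$, the sequence $\|w^k-w^*\|_H$ is non-increasing, and*

$$s_k^2\le\|w^k-w^{k+1}\|_S^2\le\|w^k-w^*\|_H^2-\|w^{k+1}-w^*\|_H^2\quad(k\ge1),\tag{2.4}$$

$$\|w^k-2w^{k+1}+w^{k+2}\|_S^2\le s_k^2-s_{k+1}^2\quad(k\ge0).\tag{2.5}$$

In our notation, these follow from the monotonicity of $\partial\Theta$ by applying (2.3) to $\{w^k\}$ and to $\{w^k-w^{k+1}\}$. The first inequality in (2.4) is monotonicity in the $y$-block.

A run is bounded and its cluster points lie in $\Omega^*$, so $d_k\to0$. Hence

$$ks_{2k}^2\le d_k^2,\qquad d_k\le\sum_{i\ge k}s_i,\tag{2.6}$$

and therefore

$$1\le q(P)+1\le p(P)\le q(P)+2.\tag{2.7}$$

### 2.4 Sketch of Proof

For $\tau>0$, write $\tau P=(\tau\beta,\tau G)$. The argument has three steps.

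1). Section 3 establishes a joint contraction for a $P$-run and a $\tau P$-run.

2). Section 4 proves that, on every problem and for all $P$, $P'$ and $\tau$,

$$q(\tau P)=q(P),\qquad p(\tau P)\le p(P)+1,\tag{2.8}$$

$$p(P)=1\ \Longrightarrow\ p(\tau P)=1,\tag{2.9}$$

$$p(P)\le2\,p(P').\tag{2.10}$$

3). Section 5 shows that the constants $1$ in (2.8) and $2$ in (2.10) cannot be reduced.

## 3 Joint Contraction

Center at some $w^*\in\Omega^*$. Let $P'=\tau P$ and $\kappa=\max\{\tau,1/\tau\}$, and define

$$J(u,\lambda)=\begin{cases}(\kappa u,\lambda),&\tau\ge1,\\(u,\kappa\lambda),&\tau<1.\end{cases}$$

In both cases $\|Jw\|_H^2=\kappa\|w\|_{H'}^2$. The first lemma is a three-point inequality of the type used by Brézis and Haraux [2].

**Lemma 3.1** *If $g\in\partial\Theta(u)$ and $g'\in\partial\Theta(u')$, then*

$$\min\{\langle g'-g,\kappa u'-u\rangle,\ \langle\kappa g'-g,u'-u\rangle\}\ge-(\kappa-1)\langle g,u\rangle.$$

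**Proof.** Since $\Theta\ge0=\Theta(0)$, we have $\langle g',u'\rangle\ge\Theta(u')\ge\langle g,u'-u\rangle$. Thus

$$\langle g'-g,u'\rangle\ge-\langle g,u\rangle.$$

Similarly,

$$\langle g',u'-u\rangle\ge\Theta(u')-\Theta(u)\ge-\langle g,u\rangle.$$

Multiply each displayed inequality by $\kappa-1$ and add $\langle g'-g,u'-u\rangle\ge0$. □

**Theorem 3.1** *For any $P$-run $\{w^k\}$ and any $\tau P$-run $\{w'^k\}$, both centered at $w^*$, the quantity*

$$\|Jw'^k-w^k\|_H^2+(\kappa-1)\|w^k\|_H^2$$

*is non-increasing. In particular, the run started at $w'^0=J^{-1}w^0$ satisfies*

$$\|Jw'^k-w^k\|_H^2\le(\kappa-1)\big(\|w^0\|_H^2-\|w^k\|_H^2\big).\tag{3.1}$$

**Proof.** The sequence $Jw'^k$ satisfies (2.1) with the parameters $P$. The vector (2.2) formed from it is $g'^{k+1}$ if $\tau\ge1$, and $\kappa g'^{k+1}$ if $\tau<1$. Apply (2.3) to $Jw'^k-w^k$ and use Lemma 3.1:

$$\|Jw'^{k+1}-w^{k+1}\|_H^2-\|Jw'^k-w^k\|_H^2\le2(\kappa-1)\langle g^{k+1},u^{k+1}\rangle.$$

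By (2.3) for $\{w^k\}$, the right side is at most $(\kappa-1)(\|w^k\|_H^2-\|w^{k+1}\|_H^2)$. □

Thus a run that makes little progress is followed closely by a rescaled run for any other penalty, however many steps it takes.

## 4 Lower Bounds

For $0<\varepsilon\le D$, let $T_P(\varepsilon,D)$ be the least $N$, possibly infinite, with the following property: for every $R\in[\varepsilon,D]$, each $P$-run with $d_0\le R$ has $d_N\le R/2$.

**Theorem 4.1** *On every problem, with $\kappa=\max\{\tau,1/\tau\}$,*

$$T_{\tau P}\Big(\frac{\varepsilon}{2\sqrt\kappa},\frac D{\sqrt\kappa}\Big)\ \ge\ \frac{T_P(\varepsilon,D)}{\lceil6\kappa\rceil}.\tag{4.1}$$

*Consequently (2.8) holds.*

**Proof.** Let the left side be $N<\infty$. Take a $P$-run with $R=d_0\in[\varepsilon/2,D]$, and center at a solution nearest to $w^0$. We claim that

$$d_N^2\le\Big(1-\frac1{4\kappa}\Big)R^2.\tag{4.2}$$

Put $E=[(\kappa-1)(R^2-\|w^N\|_H^2)]^{1/2}$. If $E\ge R/2$, the claim is immediate, so assume $E<R/2$.

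The run started at $w'^0=J^{-1}w^0$ has $d_0'\le R/\sqrt\kappa$. Hence some $\bar w\in\Omega^*$ satisfies $\|Jw'^N-J\bar w\|_H\le R/2$, and (3.1) gives $\|w^N-J\bar w\|_H\le E+R/2$. The set $\Omega^*$ is a product of two convex sets containing $0$, so $J\bar w/\kappa\in\Omega^*$. By convexity of the squared seminorm,

$$\begin{aligned}\kappa d_N^2&\le(\kappa-1)\|w^N\|_H^2+\|w^N-J\bar w\|_H^2\\&\le(\kappa-1)R^2-E^2+(E+R/2)^2\ \le\ (\kappa-\tfrac14)R^2.\end{aligned}$$

This proves (4.2). Since $(1-1/(4\kappa))^{6\kappa}<1/4$, at most $\lceil6\kappa\rceil$ repetitions halve any radius in $[\varepsilon,D]$. This is (4.1).

Now suppose $d_k'^2=O(k^{-q})$ with $q>0$. The left side of (4.1) is then at most $C\varepsilon^{-2/q}$, so $T_P(\varepsilon,D)\le C\varepsilon^{-2/q}$ as well. The counting rule gives $d_k^2=O(k^{-q})$. By symmetry $q(\tau P)=q(P)$, and (2.7) completes the proof. □

The order of the factor $\kappa$ in (4.1) is correct. For $\theta_1(x)=x^2/2$, $\theta_2=0$, the constraint $x=y$ and $G=0$, we have $y^{k+1}=\beta y^k/(1+\beta)$ for $k\ge1$. Hence $T_P$ is of order $\beta$ when $\beta\ge1$.

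The next result uses the left side of (2.5), which is not needed in [10].

**Theorem 4.2** *If $p(P)<3/2$, then $p(\tau P)\le p(P)/(2-p(P))$ for every $\tau>0$. In particular (2.9) holds.*

**Proof.** Fix $\pi>p(P)$ and $\epsilon>0$ with $\pi+2\epsilon<3/2$. For some $D$ there are arbitrarily large $N$ and $P$-runs with $d_0\le D$ and $s_N^2\ge N^{-\pi}$. Center at a solution nearest to $w^0$, and put

$$h=\lfloor N^{1/2-\epsilon}\rfloor,\qquad n=\lfloor N^{2-\pi-3\epsilon}\rfloor.$$

Then $h\le n=o(N)$. For $N/2\le k\le3N/4$, consider the non-negative numbers

$$\|w^{k-n}\|_H^2-\|w^{k+h}\|_H^2\qquad\text{and}\qquad\log(s_k^2/s_{k+h}^2).$$

By telescoping, their sums over $k$ are at most $2nD^2$ and $h\log(D^2N^\pi)$, respectively. So for large $N$ there is one $k$ with

$$\|w^{k-n}\|_H^2-\|w^{k+h}\|_H^2\le\frac{Cn}N,\qquad \frac{s_k^2-s_{k+h}^2}{s_k^2}\le\frac{Ch\log N}{N}\le\frac1{4h}.\tag{4.3}$$

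By (2.5) and the Cauchy–Schwarz inequality, each step $w^i-w^{i+1}$ with $k\le i<k+h$ is within $s_k/2$ of $w^k-w^{k+1}$ in the $S$-seminorm. With (2.4), this gives $\|w^k-w^{k+h}\|_S\ge hs_k/2$. Hence

$$\|w^k-w^{k+h}\|_H\ge hN^{-\pi/2}/3.$$

Start a $\tau P$-run at $J^{-1}w^{k-n}$; it has $d_0'\le D$. By (3.1) and (4.3), the points $Jw'^n$ and $Jw'^{n+h}$ are within $C\sqrt{n/N}=o(hN^{-\pi/2})$ of $w^k$ and $w^{k+h}$, respectively. Since $s_i'$ is non-increasing,

$$hs_n'\ge\|w'^n-w'^{n+h}\|_{H'}\ge c\,hN^{-\pi/2}.$$

Thus $p(\tau P)\le\pi/(2-\pi-3\epsilon)$. Let $\epsilon\downarrow0$ and $\pi\downarrow p(P)$. □

For unrelated pairs we use the error bound argument in the manner of [1, 11].

**Theorem 4.3** *Inequality (2.10) holds on every problem.*

**Proof.** Since $p(P')\ge1$, it suffices to show that $s_k^2=O(k^{-p})$ with $p>2$ implies $s_k'^2=O(k^{-p/2})$.

Take a $P'$-run with $d_0'\le D$ and an index $k\ge1$, and put $w=w'^{k+1}$ and $\eta=s_k'\le D$. In centered variables, (2.1) and (2.2) give

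$$(A^T\lambda+\xi,\ B^T\lambda)\in\partial\Theta(u),\qquad Ax+By=\rho,\qquad\|\xi\|+\|\rho\|\le C\eta.$$

For every $w^*\in\Omega^*$ we have $A(x-x^*)=\rho-B(y-y^*)$. The standing assumptions therefore give

$$\|w-w^*\|\le C(\|w-w^*\|_H+\eta),\tag{4.4}$$

and the same inequality with $H'$.

Start a $P$-run at $w^0=w$. By (4.4) for $H'$, it has $d_0\le C$. The subgradient of the $x$-block at $x^1$ is

$$A^T\lambda-\beta A^T\rho-(G+\beta A^TA)(x^1-x),$$

so monotonicity gives $\|x^1-x\|\le C\eta$. The subgradient of the $y$-block at $y^1$ is

$$B^T\lambda-\beta B^T\big(\rho+A(x^1-x)\big)-\beta B^TB(y^1-y),$$

so $\|y^1-y\|\le C\eta$. By (2.1), also $\|\lambda^1-\lambda\|\le C\eta$.

It follows that $s_0\le C\eta$ and $s_i\le C\min\{\eta,i^{-p/2}\}$ for $i\ge1$. By (2.6), $d_0\le C\eta^{1-2/p}$, and then (4.4) gives $d_{k+1}'\le C(s_k')^{1-2/p}$. With (2.4) we obtain

$$d_k'^2-d_{k+1}'^2\ge c\,(d_{k+1}'^2)^{p/(p-2)}.$$

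The counting rule gives $d_k'^2=O(k^{1-p/2})$, and (2.6) gives $s_k'^2=O(k^{-p/2})$. □

## 5 Examples

### 5.1 Problems Defined by Saddle Functions

Let $K(a,\mu)$ be a $C^1$ function of $z=(a,\mu)\in\mathbb R^2\times\mathbb R^2$ that is convex in $a$ and concave in $\mu$. Assume that $K(a,\mu)/\|\mu\|\to-\infty$ as $\|\mu\|\to\infty$, for each $a$. The *field* $\Phi=(\nabla_aK,-\nabla_\mu K)$ is monotone, and in our examples it vanishes only at $0$.

The function

$$f(a,v)=\max_\mu\{K(a,\mu)+\mu^Tv\}$$

is finite and convex. By partial conjugacy [13, Theorem 37.5], $(\xi,\mu)\in\partial f(a,v)$ if and only if $(\xi,v)=\Phi(a,\mu)$. Consider the instance

$$\min\{f(a,v)\mid a-y=0,\ v=0\}\tag{5.1}$$

of (1.1), with $x=(a,v)$, $A=I_4$ and $\theta_2=0$. Its only saddle point is $0$.

Write $\lambda=(\lambda_a,\mu)$, and call $w$ *reduced* if $y=a$ and $\lambda_a=0$. The $y$-subproblem gives $\lambda_a^{k+1}=0$. Hence $w^k$ is reduced for $k\ge2$, and for all $k$ if $w^0$ is reduced.

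Let $G=\operatorname{diag}(g_1,\dots,g_4)$, and put

$$G_v=\operatorname{diag}(g_3,g_4),\qquad\Gamma=\operatorname{diag}(\beta+g_1,\ \beta+g_2,\ 1/\beta,\ 1/\beta).$$

For reduced iterates, (2.1) and (2.2) become

$$\Gamma(z^k-z^{k+1})=\Phi(\hat z^k),\qquad\hat z^k=z^{k+1}+\big(0,\,G_v(v^k-v^{k+1})\big),\tag{5.2}$$

and $v^{k+1}$ is the $\mu$-part of $\Phi(\hat z^k)$. Moreover,

$$d_k^2=\|z^k\|_\Gamma^2+\|v^k\|_{G_v}^2,\qquad s_k^2=\|z^k-z^{k+1}\|_\Gamma^2+\|v^k-v^{k+1}\|_{G_v}^2.$$

These formulas and (2.3) give

$$\begin{gathered}
\|\hat z^k-z^k\|\le Cs_k,\qquad\|\hat z^k\|\le Cd_k,\qquad\|v^{k+1}\|\le\|\Phi(\hat z^k)\|\le Cs_k,\\
s_k\le C\big(\|\Phi(\hat z^k)\|+\|v^k\|\big),\qquad 2\langle\Phi(\hat z^k),\hat z^k\rangle\le d_k^2-d_{k+1}^2.
\end{gathered}\tag{5.3}$$

Next we build a rotation that stops near the origin. Fix a smooth even function $\psi$ that is non-increasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\phi(t)=t\psi(t)$, and define $W$ by $W''=2|\phi''|$ and $W(0)=W'(0)=0$. For scalars $a,\mu$, let

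$$\Pi(a,\mu)=a\mu-\phi(a)\phi(\mu)+W(a)-W(\mu).$$

Since $|\phi|\le2$, this function is convex–concave. It vanishes on $[-1,1]^2$, and its field differs from $(\mu,-a)$ by a bounded amount.

Finally, we repeat such a function on many scales. Take positive sequences with

$$\omega_1\le\tfrac12,\qquad\delta_1\le1,\qquad\omega_{j+1}\le\omega_j^2,\qquad\delta_{j+1}\le\omega_j\delta_j.\tag{5.4}$$

Constants below never depend on $j$.

**Lemma 5.1** *Let $K_0$ be $C^1$ and convex–concave. Suppose that it vanishes on the unit ball and that its field differs from a linear map $L$ by a bounded amount. Then*

$$K_0^\#(z)=\sum_{i\ge1}\omega_i\,\delta_{i+1}^2\,K_0(z/\delta_{i+1})$$

*is $C^1$ and convex–concave. The terms with $i<j$ vanish for $\|z\|\le\delta_j$, and the field $\Phi_{\ge j}$ of the remaining terms satisfies*

$$\|\Phi_{\ge j}(z)\|\le C\omega_j\|z\|,\qquad\|\Phi_{\ge j}(z)-\omega_jLz\|\le C\omega_j(\delta_{j+1}+\omega_j\|z\|).\tag{5.5}$$

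**Proof.** The field of the $i$th term has norm at most $C\omega_i\|z\|$ and is within $C\omega_i\delta_{i+1}$ of $\omega_iLz$. Sum these bounds, using $\sum_{i>j}\omega_i\le2\omega_j^2$. □

### 5.2 The Proximal Matrix Can Double the Exponent

We take two oscillators and damp only their difference. An undamped motion then exists exactly when their frequencies agree, and the ratio of the frequencies depends on $G$.

Fix $\alpha\ge1$ and $\nu>0$. Put $\delta_j=\omega_j^{\alpha-1+1/j}$, choosing the $\omega_j$ successively so small that (5.4) holds. Let

$$K_0=\Pi(a_1,\mu_1)+\nu\,\Pi(a_2,\mu_2)+\tfrac12(|a_1-a_2|-2)_+^2,\qquad K=K_0^\#-\tfrac12(\|\mu\|-1)_+^2.$$

Lemma 5.1 applies with the invertible map

$$Lz=(\mu_1+a_1-a_2,\ \ \nu\mu_2-a_1+a_2,\ \ -a_1,\ \ -\nu a_2).$$

The field $\Phi_{<j}=\Phi-\Phi_{\ge j}$ is monotone and vanishes on the ball of radius $\delta_j$. Testing monotonicity against that ball, as in Moreau's argument [12], gives

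$$\delta_j\|\Phi_{<j}(z)\|\le\langle\Phi_{<j}(z),z\rangle\le\langle\Phi(z),z\rangle.\tag{5.6}$$

If $\Phi(z)=0$, then (5.6) gives $\Phi_{\ge j}(z)=0$ for all $j$, and (5.5) forces $z=0$. So Section 5.1 applies.

Put $M=\Gamma^{-1}L$. By (5.2), (5.3) and (5.5), reduced iterates satisfy, for every $j$,

$$z^{k+1}=(I-\omega_jM)z^k+\xi^k,\qquad\|\xi^k\|\le C\|\Phi_{<j}(\hat z^k)\|+C\omega_j(s_k+\delta_{j+1}+\omega_jd_k).\tag{5.7}$$

**Lemma 5.2** *If*

$$\beta+g_2=\nu^2(\beta+g_1),\tag{5.8}$$

*then $M$ has a nonzero imaginary eigenvalue. Otherwise all its eigenvalues have positive real part.*

**Proof.** If $Lz=\zeta\Gamma z$ with $z\ne0$ complex, then $(\operatorname{Re}\zeta)\|z\|_\Gamma^2=|a_1-a_2|^2$. Thus $\operatorname{Re}\zeta\ge0$, with equality exactly when $a_1=a_2$. In that case the eigenvalue equations force $a_1\ne0$, and eliminating $\mu$ reduces them to

$$-\zeta^2=\frac{\beta}{\beta+g_1}=\frac{\nu^2\beta}{\beta+g_2}.$$

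These are solvable exactly under (5.8). □

**Lemma 5.3** *If (5.8) holds, then $p(P)\le\alpha$.*

**Proof.** Let $\ell$ be a left eigenvector of $M$ for a nonzero imaginary eigenvalue, and fix a real vector $\bar z$ with $\ell\bar z\ne0$. Start from the reduced point with $v^0=0$ and $z^0=c_0\delta_j\bar z$. By (5.3), a small constant $c_0$ ensures $\|\hat z^k\|\le\delta_j$ for all $k$.

Then $\Phi_{<j}(\hat z^k)=0$, and (5.3) and (5.5) give $s_k\le C\omega_j\delta_j$. Hence $\|\xi^k\|\le C\omega_j^2\delta_j$, and (5.7) yields

$$|\ell z^{k+1}|\ge|\ell z^k|-C\omega_j^2\delta_j.$$

For $k=\lfloor c_1/\omega_j^2\rfloor$ with $c_1$ small, we still have $|\ell z^k|\ge c\delta_j$. For large $j$, (5.7) now gives

$$Cs_k\ge|\ell(z^k-z^{k+1})|\ge c\,\omega_j\delta_j=c\,\omega_j^{\alpha+1/j}.$$

Thus $s_k^2\ge k^{-\alpha-o(1)}$ as $j\to\infty$. □

**Lemma 5.4** *If (5.8) fails, then $s_k^2=O(k^{-2\alpha})$.*

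**Proof.** *Contraction on one scale.* By Lemma 5.2, $\|(I-\omega M)^n\|\le Ce^{-c\omega n}$ for all small $\omega>0$ and all $n$. Let $k\ge2$, and iterate (5.7) for $n=\lceil m_0/\omega_j\rceil$ steps, where the constant $m_0$ is chosen below.

By (5.3) and (5.6),

$$\sum_{i=k}^{k+n-1}\|\Phi_{<j}(\hat z^i)\|\le\frac{d_k^2-d_{k+n}^2}{2\delta_j}.$$

By Theorem 2.1, $\sum_{i=k}^{k+n-1}s_i\le\sqrt n\,d_k$ and $\|v^{k+n}\|\le Cs_{k+n-1}\le Cd_k/\sqrt n$. Therefore

$$d_{k+n}\le C\big(e^{-cm_0}+\omega_j\sqrt n+\omega_j^2n+n^{-1/2}\big)d_k+C\omega_jn\,\delta_{j+1}+C\,\frac{d_k^2-d_{k+n}^2}{\delta_j}.$$

Choose $m_0$ large and then $j_0$ large. For some $C_1$ and all $j\ge j_0$,

$$d_{k+n}\le\tfrac14d_k+C_1\delta_{j+1}+C_1(d_k^2-d_{k+n}^2)/\delta_j.$$

Put $\Lambda=4C_1$. If $d_k\ge\Lambda\delta_{j+1}$, the ratio $\vartheta=d_{k+n}/d_k$ satisfies

$$\vartheta\le\tfrac12+C_1(d_k/\delta_j)(1-\vartheta^2).\tag{5.9}$$

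So $\vartheta$ is bounded away from $1$ whenever $d_k/\delta_j$ is bounded.

*Passage through the scales.* Let $t_j$ be the first index $k\ge2$ with $d_k\le\Lambda\delta_j$. By (5.9) with $j=j_0$, the index $t_{j_0+1}$ is bounded uniformly for $d_0\le D$. For $j>j_0$, (5.9) gives

$$d_{t_j+i}\le\max\{\Lambda\delta_{j+1},\ C\delta_je^{-c\omega_ji}\}\qquad(i\ge0).$$

In particular,

$$t_{j+1}-t_j\le C\omega_j^{-1}\log(1/\delta_{j+1})\le C\omega_{j+1}^{-1/2}\log(1/\omega_{j+1}),$$

and so $t_j=o(1/\omega_j)$. Given a large $k$, choose $j$ with $1/\omega_j\le k<1/\omega_{j+1}$. Then $t_j\le k/2$, and

$$d_k\le\max\{\Lambda\delta_{j+1},\ C\delta_je^{-c\omega_jk}\}.\tag{5.10}$$

*The step length.* The monotonicity of $\{s_k\}$, together with (5.3), (5.5) and (5.6), gives for every $l\ge1$

$$ks_{2k}\le\sum_{i=k+1}^{2k}s_i\le C\sum_{i=k}^{2k}\|\Phi(\hat z^i)\|\le C\Big(\frac{d_k^2}{\delta_l}+k\omega_ld_k\Big).$$

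If $d_k\le\Lambda\delta_{j+1}$, take $l=j+1$. This gives

$$ks_{2k}\le C\delta_{j+1}\le C\omega_{j+1}^{\alpha-1}\le Ck^{1-\alpha}.$$

Otherwise take $l=j$. By (5.10),

$$ks_{2k}\le C\,k\omega_j\,\delta_je^{-c\omega_jk}\le Ck^{1-\alpha}(k\omega_j)^\alpha e^{-c\omega_jk}\le Ck^{1-\alpha}.$$

In both cases $s_{2k}\le Ck^{-\alpha}$. □

**Theorem 5.1** *For every $\alpha\ge1$ there is a problem (1.1) with four constraints and invertible $A$ on which*

- *the original ADM has $p=\alpha$ for every $\beta>0$, and*
- *the split inexact Uzawa method has $p=2\alpha$ for every $\beta>0$ and $r>\beta\|A^TA\|$.*

*There is another such problem on which the two exponents are interchanged.*

**Proof.** For each $\nu$, some diagonal choices of $G$ satisfy (5.8) and others do not. Lemmas 5.3 and 5.4, combined with (2.10), show that $p=\alpha$ for the former and $p=2\alpha$ for the latter.

Substitute $x=A\bar x$ in (5.1), with $A=\operatorname{diag}(2,1,1,1)$. The scheme with proximal matrix $\bar G$ in the variable $\bar x$ is the scheme for (5.1) with $G=A^{-1}\bar GA^{-1}$, and $s_k$ and $d_k$ are unchanged. The ratio $(\beta+g_2)/(\beta+g_1)$ equals $1$ for $\bar G=0$, and equals $4$ for $\bar G=rI-\beta A^TA$. Take $\nu=1$ for the first problem and $\nu=2$ for the second. □

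### 5.3 The Penalty Can Change the Exponent by Almost One

Now $(a_1,\mu_1)$ is an oscillator, while $a_2$ and $\mu_2$ drift to zero at speeds proportional to $1/\beta$ and $\beta$. The oscillator is damped except in thin channels along the line $a_2=\mu_2$. A run can follow a channel only if $\beta=1$.

Fix an integer $n\ge6$ and put $\gamma=1/(n+1)$. Let $N_{j+1}=N_j^2$, where $N_1$ is large in terms of $n$ and $\psi$, and set

$$\omega_j=N_j^{-1/2},\qquad\rho_j=N_j^{-n},\qquad\sigma_j=N_j^{-n-\gamma},\qquad\delta_j=N_j^{-n-3\gamma}.$$

Then (5.4) holds, and

$$\delta_j^\gamma\le N_j^{-1+\gamma},\qquad\delta_j^{2+\gamma}/\sigma_j^2\le N_j^{-1-3\gamma}.\tag{5.11}$$

Define functions $U,V,E_j$ that vanish at $0$ by

$$U'(t)=t|t|^{1/n},\qquad V'(t)=t|t|^\gamma,\qquad E_j'(t)=V'(t)\,\psi(t/\delta_j).$$

They satisfy

$$E_j''\le V'',\qquad0\le E_j\le C\delta_j^{2+\gamma},\qquad E_j'(t)^2\le C\delta_j^{2+\gamma}|t|^\gamma.\tag{5.12}$$

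The $j$th *channel* is the support of

$$\chi_j(a_2,\mu_2)=(1-N_j^{-\gamma})\,\psi\Big(\frac{a_2}{\rho_j}-4\Big)\,\psi\Big(\frac{a_2-\mu_2}{\sigma_j}\Big).$$

It lies in the square $[\rho_j,7\rho_j]^2$, and these squares are disjoint. The first and second derivatives of $\chi_j$ are bounded by $C/\sigma_j$ and $C/\sigma_j^2$. Let $K=\Pi^\#(a_1,\mu_1)+K_1$, where

$$K_1=V(a_1)+U(a_2)-V(\mu_1)-U(\mu_2)-\sum_j\chi_j(a_2,\mu_2)\big[E_j(a_1)-E_j(\mu_1)\big].$$

**Lemma 5.5** *The function $K$ satisfies the assumptions of Section 5.1. Its field has components*

$$\Phi_{a_2}=U'(a_2)+O(\sigma_jN_j^{-1-3\gamma}),\qquad\Phi_{\mu_2}=U'(\mu_2)+O(\sigma_jN_j^{-1-3\gamma})\tag{5.13}$$

*in the $j$th channel, with relative errors at most $CN_j^{-4\gamma}\le1/2$. Outside the channels the errors vanish.*

**Proof.** The constants in this proof are independent of $N_1$. By (5.11) and (5.12), the series in $K_1$ converges in $C^2$. In the $j$th channel,

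$$\partial_{a_1}^2K_1\ge N_j^{-\gamma}|a_1|^\gamma,\qquad\partial_{a_2}^2K_1\ge N_j^{-1}-CN_j^{-1-3\gamma},\qquad(\partial_{a_1}\partial_{a_2}K_1)^2\le CN_j^{-1-3\gamma}|a_1|^\gamma.$$

For large $N_1$, the Hessian in $a$ is therefore positive semidefinite. Outside the channels it is $\operatorname{diag}(V'',U'')$. The same computation applies to $-K_1$ as a function of $\mu$. The terms $U$ and $V$ give the required growth at infinity.

Formula (5.13) follows from (5.11) and (5.12). The relative error bound follows from $U'\ge\rho_j/N_j$ on $[\rho_j,7\rho_j]$. Finally, the field of $\Pi^\#$ is monotone and vanishes at $0$, so

$$a_1\Phi_{a_1}+\mu_1\Phi_{\mu_1}\ge\sum_{t=a_1,\,\mu_1}|t|^{2+\gamma}\Big(1-\sum_j\chi_j\,\psi(t/\delta_j)\Big).\tag{5.14}$$

The factors in parentheses are positive. Together with (5.13), this shows that $\Phi$ vanishes only at $0$. □

**Theorem 5.2** *For every integer $n\ge6$ there is a problem (1.1) with four constraints on which the original ADM satisfies*

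$$p(1,0)\le2n+1+\frac6{n+1},\qquad p(\beta,0)\ge2n+2\quad\text{for every }\beta\ne1.$$

**Proof.** Use (5.1) with the function $K$ above. Since $G=0$, equation (5.2) reads $\Gamma(z^k-z^{k+1})=\Phi(z^{k+1})$. We consider only reduced iterates.

By Lemma 5.5, $a_2^k$ and $\mu_2^k$ keep their signs and are non-increasing in absolute value. The counting rule shows that they are $O(k^{-n})$, so their increments are $O(k^{-n-1})$. The quantity $R_k^2=\beta(a_1^k)^2+(\mu_1^k)^2/\beta$ satisfies

$$R_k^2-R_{k+1}^2\ge2\,(a_1\Phi_{a_1}+\mu_1\Phi_{\mu_1})(z^{k+1})\ge0.\tag{5.15}$$

*The case $\beta\ne1$.* The indices with $(a_2^k,\mu_2^k)\in[\rho_j,7\rho_j]^2$ form an interval of length $O(N_j)$. Within this interval, (5.13) shows that each step changes $a_2^{-1/n}-\mu_2^{-1/n}$ by

$$\frac1n\Big(\frac1\beta-\beta\Big)+o(1)\qquad(j\to\infty).$$

In the channel, $|a_2^{-1/n}-\mu_2^{-1/n}|\le C\sigma_j\rho_j^{-1-1/n}=CN_j^{1-\gamma}$. Hence at most $CN_j^{1-\gamma}\le C\delta_j^{-\gamma}$ iterates lie in the $j$th channel. Enlarging $C$ covers the finitely many small $j$.

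By (5.14) and (5.15), $R_k^2-R_{k+1}^2\ge cR_{k+1}^{2+\gamma}$, unless $z^{k+1}$ lies in some channel $j$ and $|a_1^{k+1}|,|\mu_1^{k+1}|\le2\delta_j$. The number of indices with $R_k\in(h/2,h]$ is therefore at most

$$1+Ch^{-\gamma}+C\sum_{j:\ \delta_j\ge ch}\delta_j^{-\gamma}\le Ch^{-\gamma}.$$

The counting rule gives $R_k=O(k^{-n-1})$. Thus $s_k^2=O(k^{-2n-2})$.

*The case $\beta=1$.* Let $j$ be large, and start at the reduced point with $a_1=\delta_j$, $\mu_1=0$ and $a_2=\mu_2=5\rho_j$. Each step lowers $a_2$ by at most $C\rho_j/N_j$. For a small constant $c_1$ we thus have $a_2^k\in[3\rho_j,5\rho_j]$ whenever $k\le c_1N_j+1$.

Since $U'$ is increasing, (5.13) shows that $|a_2-\mu_2|$ grows by at most $C\sigma_jN_j^{-1-3\gamma}$ in each of these steps, so it stays below $\sigma_j$. Hence $\chi_j=1-N_j^{-\gamma}$ throughout this period.

By (5.15), $R_k\le\delta_j$. The contribution of $K_1$ to $(\Phi_{a_1},\Phi_{\mu_1})$ is then $N_j^{-\gamma}(V'(a_1),V'(\mu_1))$, which is $O(\delta_j/N_j)$ by (5.11). With $\zeta^k=a_1^k+\mathrm i\mu_1^k$, Lemma 5.1 gives

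$$\zeta^k-\zeta^{k+1}=-\mathrm i\,\omega_j\zeta^{k+1}+O(\delta_j/N_j).$$

Since $|1-\mathrm i\omega_j|\le1+1/N_j$, it follows that $|\zeta^{k+1}|\ge|\zeta^k|-C\delta_j/N_j$. After decreasing $c_1$ if necessary, we have $|\zeta^{k+1}|\ge\delta_j/2$ at $k=\lfloor c_1N_j\rfloor$. At this index,

$$s_k^2\ge|\zeta^k-\zeta^{k+1}|^2\ge c\,\omega_j^2\delta_j^2=c\,N_j^{-2n-1-6\gamma}.$$

Letting $j\to\infty$ proves the bound on $p(1,0)$. □

As $n\to\infty$, Theorem 5.2 shows that the constant $1$ in (2.8) cannot be reduced. Theorem 5.1 shows that the factor $2$ in (2.10) is attained. In particular, when the exponent of He and Yuan is exact for the original ADM on a given problem, no constant penalty improves it. A proximal term can raise it to $2$, and cannot raise it further.
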